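\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}{\operatorname{ev}}

\begin{document}
\title{The optimal number of preconditioning steps for the resolvent of fractional powers and other Stieltjes functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the cost of computing $(I+h\LL^{\alpha})^{-1}b$, with $0<\alpha<1$ and $\LL\ge I$ symmetric, when the shifts of $\LL$ can be preconditioned with condition number $\kappa$ but not inverted. For fixed $h,\alpha,\kappa$ and tolerance $\eps\to0$, the number of preconditioning steps that is necessary and sufficient is asymptotic to $\ln^3(1/\eps)/(12\pi^2\alpha\gamma)$, where $\gamma=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. The count is in exact arithmetic and for the worst case over matrices and preconditioners, and it allows any fixed budget of at least $\ln^4(1/\eps)$ products with $\LL$. The lower bound holds for all adaptive and randomized algorithms, and a new nested Galerkin method attains it. The result is a case of a formula, valid for Stieltjes functions with algebraic decay or on spectral intervals of length polynomial in $1/\eps$, that expresses the cost through the errors of best rational approximation. If the preconditioners commute with $\LL$, then $O(\ln^2(1/\eps))$ steps are enough.
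\end{abstract}

\section{Introduction}

Let $\LL$ be a real symmetric matrix of arbitrary size with spectrum in $[1,\Lambda]$, $1<\Lambda\le\infty$, and let $b$ be a unit vector. When $\LL$ discretizes an elliptic operator, an implicit time step for the fractional heat equation requires the vector
\[
\mathcal R_{h,\alpha}(\LL)b=(I+h\LL^\alpha)^{-1}b,\qquad h>0,\quad 0<\alpha<1 .
\]
The choice $\Lambda=\infty$ expresses the request that the cost be independent of the mesh. By Kato's formula \cite{Kato}, $\mathcal R_{h,\alpha}$ is a Stieltjes function,
\begin{equation}\label{stieltjes}
f(\lambda)=\int_{[0,\infty)}\frac{d\mu(t)}{\lambda+t},\qquad\mu\ge0,
\end{equation}
with density
\begin{equation}\label{kato}
\mu'(t)=\frac{\sin(\alpha\pi)}{\pi}\,\frac{ht^\alpha}{1+2ht^\alpha\cos(\alpha\pi)+h^2t^{2\alpha}}.
\end{equation}

The usual methods replace $f$ by a rational function and measure the cost by its degree, that is, by the number of inversions of shifts of $\LL$. Throughout, $\eps$ is the tolerance and
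\[
n=\ln(1/\eps).
\]
The truncated Gauss-Laguerre rule of Denich, Dolce and Novati \cite{DDN} uses about $\mathrm{const}\cdot n^2$ inversions, and for $\lambda^{-\alpha}$ this order is optimal by Stahl's theorem \cite{Stahl}. For large problems, however, each inversion is itself a preconditioned iteration with about $\mathrm{const}\cdot n$ steps, so the actual work is of order $n^3$. The shifted systems share their right-hand side, and without preconditioning one Krylov space serves all of them. One may therefore hope to merge the inner and the outer process. In this work we determine how much can be gained.

We fix $\kappa>1$ and assume that for every $s\ge0$ there is a symmetric preconditioner $P_s$, such as a multigrid cycle, with
\begin{equation}\label{prec}
\kappa^{-1}(\LL+sI)\le P_s\le\LL+sI .
\end{equation}
An algorithm knows $f,\eps,\kappa,\Lambda,b$, and has access to the matrices only through \emph{products} $v\mapsto\LL v$ and \emph{preconditioning steps} $(s,v)\mapsto P_s^{-1}v$. The shifts, the vectors and the output may depend in any measurable way on previous answers and on random choices. Arithmetic is exact and all other operations are free. We denote by $\mathcal N=\mathcal N(f,\eps,\kappa,\Lambda,M)$ the least $m$ such that some algorithm, using at most $M$ products and $m$ preconditioning steps, returns for every instance of every size a vector $u$ with $\|u-f(\LL)b\|\le\eps$ with probability at least $1/2$. We set
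\[
\gamma=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
\]
so that a single system is solved in about $n/\gamma$ Chebyshev steps.

Let $E_k(f,\Lambda)$ be the error of best uniform approximation of $f$ on $[1,\Lambda]$ by real rational functions of type $(k,k)$, and define
\[
S(f,\Lambda)=\sum_{k\ge0}\ln_+\frac{E_k(f,\Lambda)}{\eps},\qquad\ln_+=\max(\ln,0),
\]
with $S=0$ if $\Lambda\le1$. For a fixed $c\ge1$ we assume that
\begin{equation}\label{hyp}
f(1)\le1,\qquad\text{and either}\quad\Lambda\le\eps^{-c}\quad\text{or}\quad f(\eps^{-c})\le\eps^2 .
\end{equation}

\begin{theorem}\label{main}
There are $C$ and $n_0$, depending only on $c$ and $\kappa$, such that for $n\ge n_0$, for every Stieltjes function (\ref{stieltjes}) satisfying (\ref{hyp}) and for every integer $M\ge n^4$,
\[
S(f,\Lambda/M^2)-Cn^2\ln^3n\;\le\;\gamma\,\mathcal N\;\le\;S(f,\Lambda/M^2)+Cn^{5/2}.
\]
The upper bound is attained by the deterministic Algorithm \ref{alg}.
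\end{theorem}

The degree needed for tolerance $\eps$ is the number of $E_k$ that exceed $\eps$. The theorem says that, with preconditioners, each of them must be paid for with $\gamma^{-1}\ln(E_k/\eps)$ steps, and that products with $\LL$ only shorten the spectral interval by the factor $M^2$. The statement is informative when $S\gg n^{5/2}$. This is the case for fractional powers.

\begin{corollary}\label{frac}
Fix $0<\alpha<1$, $\kappa>1$ and $c_0\ge0$. Let $f=\mathcal R_{h,\alpha}$ with $h\ge\eps^{c_0}$, or $f(\lambda)=\lambda^{-\alpha}$, and let $W(\lambda)=-\lambda f'(\lambda)$. As $\eps\to0$, uniformly in $h$, $\Lambda$ and $M\ge n^4$,
\[
\gamma\,\mathcal N=\frac1{4\pi^2}\int_1^{\max(1,\Lambda/M^2)}\ln_+^2\frac{W(\lambda)}{\eps}\,\frac{d\lambda}{\lambda}+O(n^{5/2}).
\]
In particular, for $\Lambda=\infty$ and fixed $h$,
\[
\mathcal N=\frac{\ln^3(1/\eps)}{12\pi^2\alpha\gamma}+O\bigl(\ln^{5/2}(1/\eps)\bigr).
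\]
For $\Lambda=\infty$ and $h=\eps^\theta$, $\theta\ge0$, the leading term is multiplied by $2-(1-\theta)_+^3$.
\end{corollary}

Thus the third logarithm cannot be removed. This fact is invisible to an analysis that works one eigenvalue at a time, as the next result shows.

\begin{proposition}\label{comm}
Assume (\ref{stieltjes}) and (\ref{hyp}), and suppose that every $P_s$ commutes with $\LL$. Then $O(n^2)$ products and preconditioning steps suffice for tolerance $\eps$, with a constant depending only on $c$ and $\kappa$.
\end{proposition}

Rational methods for fractional powers and their resolvents have been developed in many papers; see \cite{AN,BP,DDN,HLMMV} and the survey \cite{Survey}. Relaxed inner tolerances are studied in \cite{GS,KF}, and the preconditioning of shifted systems and of $f(\LL)b$ in \cite{Bakhos,RH}. Lower bounds for products with a single matrix go back to Nemirovsky and Yudin \cite{NY}, and were extended to randomized algorithms in \cite{Chewi,DEM}. We do not know of an earlier lower bound for preconditioned evaluation of $f(\LL)b$ that goes beyond the cost of one system or the number of inversions.

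Several ingredients are borrowed. The diagonalization of a Galerkin problem in an auxiliary variable is used in \cite{Banjai,Hof}. Nested iteration and symmetrized subspace corrections are standard in multigrid theory \cite{Xu}. The reduction in Section \ref{sec:red} adapts the block Krylov argument of \cite{Chewi}. The use of determinants in the lower bound was suggested by the analysis of round-off noise in digital filters by Mullis and Roberts \cite{MR}.

In Section \ref{sec:method} we describe the method. Section \ref{sec:scalar} contains the scalar estimates, and Section \ref{sec:upper} the upper bound. The lower bound is proved in Section \ref{sec:lower}. Sections \ref{sec:frac} and \ref{sec:comm} prove Corollary \ref{frac} and Proposition \ref{comm}. Everywhere $n$ is large, constants depend only on $c$ and $\kappa$ (and on $\alpha$ in Section \ref{sec:frac}), and
\[
\Lambda_*=\min(\Lambda,\eps^{-c}),\qquad\Lambda_0=\min(\Lambda/M^2,\eps^{-c}).
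\]

\section{The nested Galerkin method}\label{sec:method}

Let $N$ be the size of $\LL$. On functions $y,z:[0,\infty)\to\R^N$ consider the inner product
\[
a(y,z)=\int\langle(\LL+t)y(t),z(t)\rangle\,d\mu(t).
\]
The function $x_b(t)=(\LL+t)^{-1}b$ satisfies
\begin{equation}\label{dual}
f(\LL)b=\int x_b\,d\mu,\qquad a(x_b,z)=\Bigl\langle b,\int z\,d\mu\Bigr\rangle,\qquad a(x_b,x_b)\le1 .
\end{equation}
Let $\UU\subset L^2(\mu)$ be a finite dimensional space of scalar functions bounded by multiples of $1/(1+t)$. Choose a basis $\psi_i$ with
\[
\int\psi_i\psi_j\,d\mu=\delta_{ij},\qquad\int t\,\psi_i\psi_j\,d\mu=s_i\delta_{ij},
\]
and put $w_i=\int\psi_i\,d\mu$. The shifts $s_i$ lie in the convex hull of the support of $\mu$. The scalar Galerkin error is
\begin{equation}\label{gal}
e_\UU(\lambda):=\min_{r\in\UU}\int\frac{(1-(\lambda+t)r(t))^2}{\lambda+t}\,d\mu(t)=f(\lambda)-\sum_i\frac{w_i^2}{\lambda+s_i},
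\end{equation}
and $0\le e_\UU\le f$. Diagonalizing $\LL$, we see that the squared $a$-distance from $x_b$ to $\UU\otimes\R^N$ is $\langle e_\UU(\LL)b,b\rangle$.

Given an approximation $z$ of $x_b$ and $0<\tau<1$, a \emph{correction in} $\UU$ replaces $z$ by $z+\sum_i\psi_iy_i$. Here $y_i$ is obtained by applying
\begin{equation}\label{steps}
\nu=\lceil\gamma^{-1}\ln(4/\tau)\rceil
\end{equation}
Chebyshev steps, preconditioned by $P_{s_i}$ and started from zero, to the system
\[
(\LL+s_i)y=w_ib-\int\psi_i(t)(\LL+t)z(t)\,d\mu(t).
\]
Exact solutions would add to $z$ the $a$-orthogonal projection of $x_b-z$ onto $\UU\otimes\R^N$. The error operator of each Chebyshev iteration is a polynomial in $P_{s_i}^{-1}(\LL+s_i)$. It is therefore self-adjoint for the inner product given by $\LL+s_i$, and its norm is at most $2e^{-\gamma\nu}\le\tau/2$. Hence a correction multiplies $x_b-z$ by an $a$-self-adjoint operator, independent of $b$, that has norm at most $\tau/2$ on $\UU\otimes\R^N$ and is the identity on the orthogonal complement.

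\begin{lemma}\label{cycle}
Let $\UU_1\subset\dots\subset\UU_J$ satisfy $e_{\UU_j}\le\tau^{2j}$ on $[1,\Lambda]$. Starting from $z=0$, perform corrections in $\UU_1,\dots,\UU_J,\UU_J,\dots,\UU_1$, and put $u=\int z\,d\mu$. Then $\|u-f(\LL)b\|\le4\tau^{2J}$.
\end{lemma}

\begin{proof}
Let $\mathcal E_j$ be the error operator for $\UU_j$, and let $d_j$ be the $a$-norm of $\mathcal E_j\cdots\mathcal E_1x_b$. Before the $j$-th correction, $j\le J$, the iterate lies in $\UU_j\otimes\R^N$. So the component of the error orthogonal to this space is that of $x_b$, and $d_j\le\tau^j+\frac\tau2d_{j-1}$. Since $d_0\le1$, we get $d_j\le2\tau^j$. With $\mathcal E=\mathcal E_J\cdots\mathcal E_1$, the final error is $\mathcal E^*\mathcal Ex_b$. For every unit vector $b'$, (\ref{dual}) gives
\[
\langle b',f(\LL)b-u\rangle=a(\mathcal Ex_{b'},\mathcal Ex_b)\le4\tau^{2J}.\qedhere
\]
\end{proof}

The spaces are nested, but the shifts change from one level to the next, and no system is solved beyond the modest accuracy $\tau/2$.

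\section{Estimates in the scalar case}\label{sec:scalar}

\subsection{Gram determinants}

For $x\ge1$ let $\varphi_x(t)=\sqrt x/(x+t)$. In $L^2(\mu)$ we have $\|\varphi_x\|^2=-xf'(x)\le f(x)\le1$. For a finite set $X$, let $G(X)$ be the Gram matrix of the $\varphi_x$, $x\in X$. For an interval $\mathcal I\subset[1,\infty)$ define
\[
D(\mathcal I)=\sup_{X\subset\mathcal I}\ln\det\bigl(G(X)/\eps\bigr).
\]
The empty set is allowed, so $D\ge0$. By Fischer's inequality $D$ is subadditive under unions of intervals.

\begin{lemma}\label{block}
Let $\mathcal I=[a,ae^H]$, $0<H\le cn$, and $w=\max_{x\in\mathcal I}\|\varphi_x\|^2$. If $X\subset\mathcal I$ has $K$ points and $\det G(X)\ge\eps^{2K}$, then $K=O((H+1)n)$. Moreover
\[
D(\mathcal I)\le\frac{H+3}{4\pi^2}\ln_+^2\frac w\eps+O\bigl((H+1)n\ln n\bigr).
\]
If $\mu$ is supported in $[0,a/2]$, then $D([a,\infty))=O(n^2)$.
\end{lemma}

\begin{proof}
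For two disjoint real intervals with cross-ratio $\chi$, the $k$-th Zolotarev number is at most $4\exp(-\pi^2k/\ln(16\chi))$ \cite[Corollary 3.2 and proof of Corollary 4.2]{BT}. For $[-\infty,0]$ and $\mathcal I$ we have $\chi=e^H$. Thus there is a rational function $\rho$ of type $(k,k)$ with
\[
|\rho(x)/\rho(-t)|\le4e^{-\pi^2k/(H+3)},\qquad x\in\mathcal I,\quad t\ge0 .
\]
The functions $t\mapsto(1-\rho(x)/\rho(-t))\varphi_x(t)$ span a space of dimension at most $k$. So the $(k+1)$-th largest eigenvalue of $G(X)$ is at most $16Kwe^{-2\pi^2k/(H+3)}$, and
\[
\ln\det G(X)\le K\ln(16Kw)-\frac{\pi^2K(K-1)}{H+3}.
\]
This gives the bound on $K$. Maximizing $K\ln(w/\eps)-\pi^2K^2/(H+3)$ over $K\ge0$ then gives the bound on $D$. In the last case take $\rho(x)=x^{-k}$. Then $|\rho(x)/\rho(-t)|\le2^{-k}$ for $x\ge a$ and $t\le a/2$, and the same computation applies with $H=12$.
\end{proof}

In particular $D([1,\Lambda_*])=O(n^3)$, and the sets relevant to the supremum have $O(n^2)$ points.

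\subsection{The choice of the spaces}\label{sec:greedy}

We select $x_1,x_2,\ldots\in[1,\Lambda_*]$ greedily: $x_k$ maximizes the distance from $\varphi_x$ to the span of $\varphi_{x_1},\dots,\varphi_{x_{k-1}}$. Let $p_k$ be the square of this maximum. Then $1\ge p_1\ge p_2\ge\cdots$, and $p_1\cdots p_k$ is the Gram determinant of the first $k$ points. Hence
\begin{equation}\label{pivots}
\sum_k\ln_+(p_k/\eps)\le D([1,\Lambda_*]),\qquad\#\{k:p_k>\eps^2\}=O(n^2).
\end{equation}
Let $\UU(k)$ be spanned by the functions $(x_i+t)^{-1}$, $i\le k$, together with $(\sigma+t)^{-1}$ and $(\sigma+t)^{-2}$ for $\sigma=1,2,4,\ldots\le2\Lambda_*$. These spaces are nested, and $\dim\UU(k)\le k+O(n)$.

\begin{lemma}\label{greedy}
On $[1,\Lambda]$ we have $e_{\UU(k)}\le\max(p_{k+1},\eps^2)$.
\end{lemma}

\begin{proof}
For $\lambda>\Lambda_*$ use $e_{\UU(k)}\le f\le\eps^2$. For $\lambda\le\Lambda_*$ there is $r$ in the span of the $(x_i+t)^{-1}$, $i\le k$, with $\lambda\int((\lambda+t)^{-1}-r)^2d\mu\le p_{k+1}$. Take a power of two $\sigma\in[\lambda,2\lambda]$ and put $\tilde r=(1+(\sigma-\lambda)r)/(\sigma+t)\in\UU(k)$. Then
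\[
1-(\lambda+t)\tilde r=\frac{\sigma-\lambda}{\sigma+t}\bigl(1-(\lambda+t)r\bigr),\qquad\frac{(\sigma-\lambda)^2(\lambda+t)}{(\sigma+t)^2}\le\lambda .
\]
Inserting $\tilde r$ in (\ref{gal}) proves the claim.
\end{proof}

\subsection{Comparison with best approximation}

For increasing $K$-tuples $X$ and $\mathbf t$, the Cauchy determinant
\[
\Delta(X,\mathbf t)=\det\Bigl(\frac1{x_i+t_j}\Bigr)=\frac{\prod_{i<j}(x_j-x_i)(t_j-t_i)}{\prod_{i,j}(x_i+t_j)}
\]
is positive. Andr\'eief's identity states that
\begin{equation}\label{andreief}
\det\Bigl(\int\frac{d\mu(t)}{(x_i+t)(x_j'+t)}\Bigr)=\int_{t_1<\dots<t_K}\Delta(X,\mathbf t)\Delta(X',\mathbf t)\prod_jd\mu(t_j).
\end{equation}

\begin{lemma}\label{loewner}
Let $X\subset[1,\infty)$ have $K\ge1$ points. There is a set $X'$ of points $x_j'\in[x_j,2x_j]$, disjoint from $X$, such that the Loewner matrices
\[
B(g)=\Bigl(x_j'\,\frac{g(x_i)-g(x_j')}{x_i-x_j'}\Bigr)_{i,j=1}^K
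\]
satisfy $\|B(g)\|\le32K^5\max_{X\cup X'}|g|$ for every $g$, and $|\det B(f)|\ge e^{-1}\det G(X)$.
\end{lemma}

\begin{proof}
Take $X'=e^\theta X$ with $0<\theta\le K^{-2}/2$ and $|\ln(x_i/x_j')|\ge K^{-4}/8$ for all $i,j$. This is possible because the excluded values of $\theta$ have measure at most $K^{-2}/4$. Then $x_j'/|x_i-x_j'|\le16K^4$, which gives the first bound. The second follows from (\ref{andreief}) and $\Delta(X',\mathbf t)\ge e^{-\theta K^2}\Delta(X,\mathbf t)$.
\end{proof}

\begin{proposition}\label{SD}
Under (\ref{hyp}), $S(f,\Lambda)=D([1,\Lambda_*])+O(n^2\ln n)$.
\end{proposition}

\begin{proof}
By (\ref{gal}) and Lemma \ref{greedy}, $E_{k+k_0}\le\max(p_{k+1},\eps^2)$ for some $k_0=O(n)$. Since $E_k\le1$, (\ref{pivots}) gives $S\le D([1,\Lambda_*])+O(n^2)$.

Conversely, by Lemma \ref{block} and subadditivity we may restrict to sets $X\subset[1,\Lambda_*/2]$ with $K=O(n^2)$ points, at a loss of $O(n^2)$. If $r$ has type $(k,k)$, then $B(r)$ has rank at most $k$. So the $(k+1)$-th singular value of $B(f)$ is at most $32K^5E_k$. Lemma \ref{loewner} now yields $\ln\det(G(X)/\eps)\le S+O(n^2\ln n)$.
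\end{proof}

Hypothesis (\ref{hyp}) persists when $\Lambda$ decreases. It is therefore enough to prove Theorem \ref{main} with $D([1,\Lambda_0])$ in place of $S(f,\Lambda/M^2)$.

\section{Cost estimate for the operator}\label{sec:upper}

\begin{algorithm}[Nested Galerkin cycle]\label{alg}
Set $J=\lceil\sqrt n\rceil$, $\tau^{2J}=\eps/8$ and $s_*=n^8\Lambda/M^2$. Split $\mu$ into its restrictions to $[0,s_*]$ and $(s_*,\infty)$; the second is absent if $\Lambda=\infty$. For each part:
\begin{itemize}
\item[] select the greedy points of Section \ref{sec:greedy};
\item[] set $k_j=\#\{k:p_k>\tau^{2j}\}$ and $\UU_j=\UU(k_j)$, for $j=1,\dots,J$;
\item[] run the cycle of Lemma \ref{cycle}.
\end{itemize}
For the second part use Chebyshev iterations without preconditioner, to the same accuracy $\tau/2$. Return the sum of the two results.
\end{algorithm}

Both parts satisfy (\ref{hyp}). By Lemmas \ref{cycle} and \ref{greedy}, each is computed with error at most $\eps/2$. By (\ref{pivots}), all the spaces have dimension $O(n^2)$. So $O(n^{5/2})$ systems are treated, and $\ln(1/\tau)=O(\sqrt n)$.

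We first count the products. The right-hand sides need $O(n^{5/2})$ of them, and the preconditioned iterations $O(n^3)$. In the second part all shifts are at least $s_*$, so the condition numbers are at most $2M^2/n^8$. Each such system takes $O(Mn^{-7/2})$ products, for a total of $O(M/n)$. Since $M\ge n^4$, the budget $M$ is respected.

Only the first part uses preconditioning steps. Let $p_k$, $k_j$ and $D_1$ refer to this part. An index $k\le k_J$ is counted in at most $1+\ln(8p_k/\eps)/(2\ln(1/\tau))$ of the numbers $k_j$. By (\ref{steps}) and (\ref{pivots}), the number $m$ of steps satisfies
\begin{align*}
\gamma m&\le\bigl(2\ln(1/\tau)+O(1)\bigr)\sum_{j=1}^J\bigl(k_j+O(n)\bigr)\\
&\le\sum_{k\le k_J}\ln\frac{8p_k}{\eps}+O(n^{5/2})\le D_1([1,\Lambda_*])+O(n^{5/2}).
\end{align*}
Restricting $\mu$ decreases Gram matrices, so $D_1\le D$. If $\Lambda<\infty$, split $[1,\Lambda_*]$ at $\Lambda/M^2$ and at $2s_*$. By Lemma \ref{block}, the middle interval contributes $O(n^2\ln n)$ to $D_1$ and the last one $O(n^2)$. Thus $\gamma m\le D([1,\Lambda_0])+O(n^{5/2})$, which is the upper bound in Theorem \ref{main}.

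\section{A lower bound}\label{sec:lower}

We may assume $\Lambda<\infty$, since otherwise we can restrict to $\Lambda=M^2\eps^{-c}$ without changing $\Lambda_0$. A \emph{linear computation} starts from $b$ and, at each step, applies $\LL$ or some $P_s^{-1}$ to a linear combination of the vectors already available. Its output is again such a combination. The coefficients and the shifts are arbitrary and may depend on the instance.

\begin{proposition}\label{linear}
On some real Hilbert space there are a unit vector $b$, a self-adjoint operator $\LL$ with spectrum in $[1,\Lambda]$, and self-adjoint operators $P_s$ satisfying (\ref{prec}), with the following properties. Apart from multiples of the identity, only finitely many different operators occur among the $P_s$. Every linear computation with at most $M$ products and $m$ preconditioning steps whose output satisfies $\|u-f(\LL)b\|\le3\eps$ has
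\begin{equation}\label{lb}
\gamma m\ge D([1,\Lambda_0])-O(n^2\ln^3n).
\end{equation}
\end{proposition}

\subsection{Reduction to linear computations}\label{sec:red}

We first deduce the lower bound of Theorem \ref{main} from Proposition \ref{linear}. Consider a successful algorithm with budgets $m$ and $M$.

Choose a polynomial $p$ with $|p-f|\le\eps/2$ on $[1,\Lambda]$. Apply to $b$ all words of length at most $\max(m+M,\deg p)$ in $\LL$ and the $P_s^{-1}$. The resulting vectors span a space of finite dimension $N_0$. Let $\LL^0$ and $P_s^0$ be the compressions of $\LL$ and $P_s$ to this space. Compression preserves (\ref{prec}) and the spectral bounds. If $v$ and $y=P_s^{-1}v$ both lie in the space, then $P_s^0y=v$, and similarly for products. So linear computations within the budgets are unchanged. Moreover $p(\LL^0)b=p(\LL)b$, whence $\|f(\LL^0)b-f(\LL)b\|\le\eps$.

Let $\LL^0$ and $P_s^0$ act by left multiplication on the space of $N_0\times d$ matrices with the Frobenius norm, and take $be_1^T$ as the right-hand side. We give the algorithm this instance in coordinates changed by a Haar distributed orthogonal map $Q$, so that its vector $w$ represents the matrix $Qw$.

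Condition on the random choices of the algorithm, and record the pair $(w,Qw)$ for every vector that it receives, submits or outputs. One member of each new pair is determined by the previous record. By induction, given the record, $Q$ is uniformly distributed among the orthogonal maps that agree with it. Hence the image of a submitted vector, or of the output, is a combination of the earlier images and of a uniformly distributed unit vector orthogonal to them. We generate the latter by projecting and normalizing a new standard Gaussian matrix.

It follows, with $r=m+M+1$, that every recorded image has the form
\[
ze_1^T+\sum_{i=1}^rC_iZ_i ,
\]
where the $Z_i$ are independent Gaussian $N_0\times d$ matrices and the $C_i$ are square matrices. We fix these representations step by step, starting from $z=b$ for the right-hand side and $z=0$ for each $Z_i$. Applying an operator then applies it to $z$ and to the $C_i$. So the vector $z$ of the output is the result of a linear computation within the budgets.

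Stack the $Z_i$ into an $rN_0\times d$ matrix with first column $g$ and remaining columns $Z'$, and write $\mathbf C=(C_1,\dots,C_r)$. As $d\to\infty$, the probability that $Z'Z'^T\ge\|g\|^2I$ tends to one. For large $d$, this event and the success of the algorithm therefore occur together for some outcome. For that outcome $\|\mathbf Cg\|\le\|\mathbf CZ'\|_F\le\eps$ and $\|z+\mathbf Cg-f(\LL^0)b\|\le\eps$. Thus $\|z-f(\LL)b\|\le3\eps$, and (\ref{lb}) holds.

The rest of the section proves Proposition \ref{linear}. Since $D([1,\Lambda_0])=O(n^3)$, we may assume $m=O(n^3)$.

\subsection{The operator and the preconditioners}

Set
\[
J=\lceil9\gamma^{-1}\ln^2n\rceil,\qquad T_j=\Lambda_0\,n^{-12(J-j)},\quad0\le j\le J .
\]
Note that $T_j\le n^{-12}\Lambda/M^2$ for $j<J$. If $T_0<32$, the bound (\ref{lb}) is trivial by Lemma \ref{block}. Otherwise the same lemma gives $X\subset[2,T_0/8]$, with $K=O(n^2)$ points, such that
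\begin{equation}\label{X}
\ln\det(G(X)/\eps)\ge D([1,\Lambda_0])-O(n^2\ln^3n).
\end{equation}
We may assume $K\ge1$. Let $X'\subset[2,T_0/4]$ be given by Lemma \ref{loewner}. For $j<J$, let $\omega_j$ be the harmonic measure at the point $1$ of the complement of $[T_j,\Lambda]$ in the Riemann sphere. It is a probability measure on $[T_j,\Lambda]$.

It suffices to construct $P_s$ on the finite grid $\Sigma$ of those $s\in[0,n\Lambda]$ for which $1+s$ is a power of $1+1/n$, with $\kappa$ replaced by $\kappa'=\kappa/(1+1/n)$. For any other $s\le n\Lambda$ we use the operator of the preceding grid point. For $s>n\Lambda$ we take $P_s=(1+s)I$. Then (\ref{prec}) holds for all $s$. Put
\[
\delta=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1},\qquad\text{so that}\quad\ln(1/\delta)=\gamma+O(1/n).
\]

With $\delta_x$ the unit mass at $x$, define
\[
\nu_\star=\sum_{x\in X\cup X'}\delta_x+\eps^2\sum_{j<J}\omega_j,\qquad
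\nu_s=\delta_1+n^{-4}\sum_{x\in X'}\delta_x+\sum_{j<J}a_j(s)\,\omega_j\quad(s\in\Sigma),
\]
where $a_j(s)=n$ if $1+s\le n^{-6}T_j$ and $a_j(s)=n^{-4}$ otherwise. Let $\mathcal K_s$, $s\in\Sigma$, be copies of $\ell^2$, and let
\[
\mathcal H=L^2(\nu_\star)\oplus\bigoplus_{s\in\Sigma}L^2(\nu_s;\mathcal K_s).
\]
Its elements are functions $z(\lambda)$ with values in $\R e_\star\oplus\bigoplus_s\mathcal K_s$ and components $z_\star$, $z_s$. The operator $\LL$ is multiplication by $\lambda$. The vector $b$ is the constant function $e_\star$, normalized; note that $\|e_\star\|=O(n)$.

For $s\in\Sigma$ put
\[
\phi_s(\lambda)=\frac{1+s}{\lambda+s},\qquad\langle y,z\rangle_s=\frac{\langle(\LL+s)y,z\rangle}{1+s},\qquad c_s=\Bigl(\int\phi_s\,d\nu_s\Bigr)^{-1/2}.
\]
Then $\|y\|\le\|y\|_s$, and the choice of the weights gives $c_s=1-O(n^{-2})$. Let $\Theta_s$ be any unitary map from $(\mathcal H,\langle\cdot,\cdot\rangle_s)$ onto $\mathcal K_s$, and define $V_sy=c_s\phi_s\,\Theta_sy$. This is an isometry of $(\mathcal H,\langle\cdot,\cdot\rangle_s)$, with adjoint
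\[
V_s^*z=c_s\Theta_s^{-1}\int z_s\,d\nu_s .
\]
The preconditioner is
\[
P_s=(1+\delta)^{-2}(\LL+s)(I-\delta V_s^*)(I-\delta V_s).
\]
Its quadratic form is $(1+\delta)^{-2}(1+s)\|y-\delta V_sy\|_s^2$, so (\ref{prec}) holds with $\kappa'$.

Consider now a linear computation. Steps with a scalar $P_s$ can be ignored, so all shifts belong to $\Sigma$. At a given moment, let $Y_s$ be the span of the answers obtained with shift $s$, and let
\[
F=\R e_\star\oplus\bigoplus_s\Theta_sY_s .
\]
We claim that all available vectors are rational functions of $\lambda$ with values in $F$ and poles in $[-\infty,0]$. Products preserve this property. For a preconditioning step $y=P_s^{-1}v$, observe that $V_s^*$ maps $F$-valued functions into $Y_s$, and hence maps $Y_s$ into itself. Expanding $(I-\delta V_s^*)^{-1}$ in its Neumann series we obtain
\begin{equation}\label{step}
y=(1+\delta)^2\frac{v}{\lambda+s}+y_1+\delta c_s\phi_s\,\Theta_sy,\qquad y_1\in Y_s .
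\end{equation}
This proves the claim, with $F$ enlarged by $\Theta_sy$.

If $y\in Y_s$, nothing changes. Otherwise let $\hat y$ be the component of $y$ orthogonal to $Y_s$, normalized, both with respect to $\langle\cdot,\cdot\rangle_s$. Then $e=\Theta_s\hat y$ is a unit vector of $\mathcal K_s$ orthogonal to the old space $F$. By (\ref{step}),
\begin{equation}\label{fresh}
\|\hat y\|\le1,\qquad\langle\hat y(\lambda),e\rangle=\delta c_s\phi_s(\lambda).
\end{equation}
Thus every new vector carries an error of relative size about $\delta$ in a direction not used before.

\subsection{A potential}

Fix $j<J$ and write $T=T_j$, $\omega=\omega_j$. The function
\[
\zeta(\lambda)=\sqrt{\frac{T-\lambda}{\Lambda-\lambda}},\qquad\text{with inverse}\quad\lambda=\frac{T-\Lambda\zeta^2}{1-\zeta^2},
\]
maps the complement of $[T,\Lambda]$ onto the right half-plane. Let $\cA$ be the algebra of real rational functions of $\zeta$ that are bounded in this half-plane. We regard them also as functions of $\lambda$. Their values on the two sides of $[T,\Lambda]$ are conjugate. For $g\in\cA$, Poisson's formula gives
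\begin{equation}\label{poisson}
g(1)=\int\operatorname{Re}g\,d\omega,\qquad\max_{|\lambda|\le T/2}|g(\lambda)|\le C\|g\|_{L^2(\omega)}.
\end{equation}
The second bound holds because $\zeta(\lambda)/\zeta(1)$ stays in a fixed compact subset of the half-plane. Moreover
\begin{equation}\label{divdiff}
\frac{g-g(x)}{\lambda-x}\in\cA\qquad\text{for real }x<T .
\end{equation}
For $0\le s\le\infty$ put
\[
\beta_s=\frac{\zeta(-s)-\zeta}{\zeta(-s)+\zeta}\in\cA,\qquad\zeta(-\infty)=1 .
\]
Then $|\beta_s|\le1$, and both $\beta_s/(\lambda+s)$ and $\lambda\beta_\infty$ belong to $\cA$.

At each moment of the computation, let $\MM$ be the $\cA$-module generated by the constant functions with values in $F$ and by the available vectors. On $\MM$ we use the Euclidean norm $[\,\cdot\,]$ and the map $\ev$ into $\R^K$ given by
\[
[z]^2=\eps^2\!\int|z_\star|^2d\omega+\sum_s\Bigl(|z_s(1)|^2+a_j(s)\!\int|z_s|^2d\omega\Bigr),\qquad\ev z=(z_\star(x))_{x\in X}.
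\]
For rational functions of $\lambda$ we have
\begin{equation}\label{dom}
[z]^2+|\ev z|^2\le\|z\|^2 .
\end{equation}

For a finite dimensional subspace $\mathcal W$, let $\sigma_1\ge\dots\ge\sigma_K\ge0$ be the singular values of $\ev$ on $(\mathcal W,[\,\cdot\,])$, completed with zeros. Define
\[
\Phi(\mathcal W)=\frac12\sum_{i=1}^K\ln(1+\sigma_i^2),\qquad\Phi(\MM)=\sup_{\mathcal W\subset\MM}\Phi(\mathcal W).
\]
Equivalently, $e^{2\Phi(\mathcal W)}$ is the ratio of the Gram determinants of a basis of $\mathcal W$ for the forms $[z]^2+|\ev z|^2$ and $[z]^2$. By the min-max principle, $\Phi(\mathcal W)$ increases with $\mathcal W$.

\begin{lemma}\label{ends}
At the start of the computation $\Phi(\MM)=O(n^2)$. At the end,
\[
\Phi(\MM)\ge\ln\det(G(X)/\eps)-O(n^2\ln n).
\]
\end{lemma}

\begin{proof}
Initially $\MM=\cA e_\star$. Suppose $g\in\cA$ vanishes to order $k$ at $\lambda=0$, which amounts to $k$ linear conditions. By (\ref{poisson}) and Schwarz's lemma, $|g(x)|\le C2^{-k}[ge_\star]/\eps$ on $X$. Hence $\sigma_{k+1}\le C\sqrt K\,2^{-k}/\eps$, and the first claim follows.

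Rescale the output $u$ so that $\|u-fe_\star\|=O(n\eps)$. We show that its divided differences belong to $\MM$. Let $x\in X'$. A suitable constant multiple $\beta$ of a product of functions $\beta_s$ satisfies $\beta(x)=1$ and $\beta u\in\cA\otimes F$. By (\ref{divdiff}),
\[
z^x:=x\,\frac{u-u(x)}{\lambda-x}=x\,\frac{\beta u-u(x)}{\lambda-x}-x\,\frac{\beta-1}{\lambda-x}\,u\in\MM .
\]

Next we bound $[z^x]$. We have $[u]\le\|u-fe_\star\|+\eps=O(n\eps)$. The point masses on $X'$ give $|u_\star(x)|\le2$ and $\sum_s|u_s(x)|^2=O(n^6\eps^2)$. Since $a_j(s)\le n$, the constant function $u(x)$ satisfies $[u(x)]=O(n^4\eps)$. Finally $|x/(\lambda-x)|\le2$ on $\{1\}\cup[T,\Lambda]$. Therefore $[z^x]=O(n^4\eps)$.

The vectors $\ev z^x$, $x\in X'$, are the columns of $B(u_\star)$. By Lemma \ref{loewner} there is thus $\eps_1=n^{O(1)}\eps$ such that
\[
\|B(u_\star)-B(f)\|\le\eps_1,\qquad\Bigl[\sum_x\xi_xz^x\Bigr]\le\eps_1|\xi|\quad(\xi\in\R^K).
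\]
Let $\mathcal W$ be the span of the $z^x$. Then the $i$-th singular value of $B(f)$ is at most $\eps_1(1+\sigma_i)$, and so
\[
e^{-1}\det G(X)\le|\det B(f)|\le(\sqrt2\,\eps_1)^Ke^{\Phi(\mathcal W)}.
\]
As $K=O(n^2)$, the second claim follows.
\end{proof}

\subsection{The gain of one step}

\begin{lemma}\label{gain}
A product increases $\Phi(\MM)$ by $O(1/M)$. A preconditioning step with shift $s$ increases it by at most
\[
\begin{cases}
\gamma+O(1/n)&\text{if }1+s\le n^{-6}T,\\
9\ln n&\text{if }n^{-6}T<1+s\le n^6T,\\
O(1/n)&\text{if }1+s>n^6T .
\end{cases}
\]
\end{lemma}

\begin{proof}
We start with an observation. Suppose that $\beta\MM''\subset\MM'$, where $\beta\in\cA$, $|\beta|\le1$, and $|\beta|\ge e^{-\eta}$ on $X$. Multiplication by $\beta$ reduces the ratio $|\ev z|/[z]$ by at most the factor $e^{-\eta}$. By the min-max principle,
\begin{equation}\label{mult}
\Phi(\MM'')\le\Phi(\MM')+K\eta .
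\end{equation}

After a product the module is $\MM''=\MM+\cA\lambda v$, and $\beta_\infty\MM''\subset\MM$. On $X$ we have $0\le\zeta\le\sqrt{T/\Lambda}\le n^{-6}/M$. So (\ref{mult}) gives the first claim.

Consider a preconditioning step with $y\notin Y_s$, and put $\MM'=\MM+\cA e$. The new summand is orthogonal to $\MM$ and is annihilated by $\ev$, so $\Phi(\MM')=\Phi(\MM)$. The new module is $\MM''=\MM'+\cA y$. By (\ref{step}),
\[
y=y_1+\frac{w}{\lambda+s}\qquad\text{with }y_1,w\in\MM'.
\]
In particular $\beta_s\MM''\subset\MM'$. If $1+s>n^6T$, then on $X$
\[
\Bigl(\frac{\zeta}{\zeta(-s)}\Bigr)^2\le\frac{T}{T+s}+\frac T\Lambda\le2n^{-6},
\]
and (\ref{mult}) bounds the increase by $O(Kn^{-3})=O(1/n)$.

For the other shifts we use (\ref{divdiff}) with $x=-s$. It shows that $gy-g(-s)y\in\MM'$ for all $g\in\cA$. Hence $\MM''=\MM'+\R\hat y$. Adding a vector to a basis multiplies a Gram determinant by the squared distance of that vector from the span. By (\ref{dom}) and (\ref{fresh}), it follows that
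\[
\Phi(\MM'')\le\Phi(\MM')+\ln(1/\varrho),
\]
where $\varrho$ is the $[\,\cdot\,]$-distance from $\hat y$ to $\MM'$.

The $e$-component of any element of $\MM'$ belongs to $\cA$. Write $a=a_j(s)$. For $g\in\cA$, the first formula in (\ref{poisson}) gives
\begin{align*}
(1-g(1))^2+a\int|\phi_s-g|^2d\omega&\ge(1-g(1))^2+a\Bigl(\int\phi_s\,d\omega-g(1)\Bigr)^2\\
&\ge\frac a{1+a}\Bigl(1-\int\phi_s\,d\omega\Bigr)^2 .
\end{align*}
Since $\phi_s(1)=1$ and $\phi_s\le(1+s)/(T+s)$ on $[T,\Lambda]$, we conclude from (\ref{fresh}) that
\[
\varrho\ge\delta c_s\sqrt{\frac a{1+a}}\;\frac{T-1}{T+s}.
\]
If $1+s\le n^{-6}T$, then $a=n$ and $\ln(1/\varrho)\le\gamma+O(1/n)$. In the intermediate range $a=n^{-4}$, and $\ln(1/\varrho)\le8\ln n+O(1)$.
\end{proof}

\subsection{The final estimate}

For $0\le j\le J$ let $m_j$ be the number of preconditioning steps with $1+s\le n^{-6}T_j$. Since $n^6T_j=n^{-6}T_{j+1}$ and $m=O(n^3)$, Lemmas \ref{ends} and \ref{gain} give, for every $j<J$,
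\[
\gamma m_j+9\ln n\,(m_{j+1}-m_j)\ge\Xi:=\ln\det(G(X)/\eps)-Cn^2\ln n .
\]
This implies
\[
\Xi-\gamma m_{j+1}\le\Bigl(1-\frac{\gamma}{9\ln n}\Bigr)(\Xi-\gamma m_j).
\]
By the choice of $J$, we obtain $\Xi-\gamma m\le\max(\Xi,0)/n=O(n^2)$. Together with (\ref{X}), this proves Proposition \ref{linear} and completes the proof of Theorem \ref{main}. \qed

\section{The case of fractional powers}\label{sec:frac}

We prove Corollary \ref{frac}. Hypothesis (\ref{hyp}) holds with $c=(2+c_0)/\alpha$, and $W\le f\le\eps^2$ beyond $\eps^{-c}$. We have
\[
W(\lambda)=\frac{\alpha h\lambda^\alpha}{(1+h\lambda^\alpha)^2}\qquad\text{or}\qquad W(\lambda)=\alpha\lambda^{-\alpha}.
\]
In the first case $\mu'$ is given by (\ref{kato}), and in the second $\mu'(t)=\pi^{-1}\sin(\alpha\pi)t^{-\alpha}$. In both cases $\mu'\ge\pi^{-1}\sin(\alpha\pi)W$, and $\ln W(e^v)$ is $1$-Lipschitz in $v$. Put $\ell(v)=\ln_+(W(e^v)/\eps)$, so that $0\le\ell\le n$ for $v\ge0$. It remains to prove
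\begin{equation}\label{Dint}
D([1,\Lambda_0])=\frac1{4\pi^2}\int_0^{\ln\Lambda_0}\ell(v)^2\,dv+O(n^{5/2}).
\end{equation}
If $\ln\Lambda_0<\sqrt n$, both sides are $O(n^{5/2})$, so we assume the contrary.

For the upper estimate, divide $[0,\ln\Lambda_0]$ into $O(\sqrt n)$ intervals of lengths $H\in[\sqrt n,2\sqrt n]$. On each of them $\ell^2$ varies by $O(nH)$. Recall that $\|\varphi_x\|^2=W(x)$. Lemma \ref{block} then bounds the contribution of each interval by the corresponding integral plus $O(n^2)$, and subadditivity gives the estimate.

For the lower estimate, in each cell $[i,i+1)\subset[0,\ln\Lambda_0]$ with $i$ an integer place $N_i=\lfloor\ell(i)/(2\pi^2)\rfloor$ points $i+k/N_i$, $0\le k<N_i$. Call all these points $v_1<\dots<v_K$ and put $x_k=e^{v_k}$. We have $K=O(n^2)$ and $v_{k+1}-v_k\ge1/n$.

In (\ref{andreief}), with $X'=X$, restrict the integration to $x_k\le t_k\le(1+n^{-5})x_k$. There each of the $O(n^4)$ factors of $\Delta(X,\mathbf t)$ differs from its value at $\mathbf t=X$ by a relative amount $O(n^{-4})$. Moreover
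\[
\Delta(X,X)=\prod_k\frac1{2x_k}\,\exp\Bigl(-\sum_{k\ne l}g(v_k-v_l)\Bigr),\qquad g(v)=\ln\coth\frac{|v|}2 .
\]
Using the lower bound for $\mu'$ we obtain
\[
\ln\det(G(X)/\eps)\ge\sum_k\ell(v_k)-2\sum_{k\ne l}g(v_k-v_l)-O(n^2\ln n).
\]

In the double sum we may replace $g$ by $\min(g,g(1/n))$, whose total variation is $O(\ln n)$. On each cell, the error of a Riemann sum is bounded by the variation. We also have $\int_\R g=\pi^2/2$, $\int_\R|v|g(v)\,dv<\infty$, and $2\pi^2N_i\le\ell(v_k)+|v-v_k|+1$ for $v\in[i,i+1]$. Hence, for each $k$,
\[
\sum_{l\ne k}g(v_k-v_l)\le\sum_iN_i\int_i^{i+1}g(v_k-v)\,dv+O(\ln n)\le\frac{\ell(v_k)}4+O(\ln n).
\]
Therefore
\[
\ln\det(G(X)/\eps)\ge\frac12\sum_k\ell(v_k)-O(n^2\ln n)=\frac1{4\pi^2}\int_0^{\ln\Lambda_0}\ell^2\,dv-O(n^2\ln n).
\]
This proves (\ref{Dint}). For $h=\eps^\theta$ we have $\ell(v)=(n-|\alpha v-\theta n|)_+{}+O(1)$, and a fixed $h$ corresponds to $\theta=0$. Integration gives the remaining statements. \qed

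\medskip
Let us compare this with the usual practice of spending $n/\gamma$ steps on each inversion. The best approximation of $\lambda^{-\alpha}$ on $[1,\infty)$ has degree asymptotic to $n^2/(4\pi^2\alpha)$ \cite{Stahl}, and then costs three times the optimum. For the truncated Gauss-Laguerre rule, the error estimate of \cite{DDN} gives the factor $\frac8{\sqrt3}\bigl(1+\sqrt{\alpha/(\alpha+1)}\bigr)$, which lies between $4.6$ and $7.9$.

\section{Commuting preconditioners}\label{sec:comm}

We prove Proposition \ref{comm}. The idea is to use the preconditioners only to split $b$ into parts with localized spectra.

Let $s_j=2^j$, $0\le j\le J$, where $J=O(n)$ and $s_J\ge\Lambda_*$. For an integer $r$ and $R=\lceil8\kappa r\rceil$, put
\[
p(x)=\sum_{k\ge r}\binom Rkx^k(1-x)^{R-k}.
\]
The standard tail bounds for the binomial distribution give $0\le p(x)\le\min(1,(25\kappa x)^r)$ on $[0,1]$, and $1-p(x)\le e^{-r}$ on $[1/(2\kappa),1]$. Define
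\[
F_j=p(\kappa^{-1}s_jP_{s_j}^{-1}),\qquad F_{-1}=0,\qquad b_j=(F_j-F_{j-1})b .
\]
Each $F_j$ preserves the eigenspaces of $\LL$. On the eigenspace of $\lambda$, the argument of $p$ lies between $\kappa^{-1}s_j/(\lambda+s_j)$ and $s_j/(\lambda+s_j)$. On this eigenspace the norm of $F_j-F_{j-1}$ is therefore at most $\min(1,(25\kappa s_j/\lambda)^r)$, and it is at most $e^{-r}$ when $\lambda\le s_j/2$.

By (\ref{stieltjes}), $f$ is analytic and uniformly bounded on $\operatorname{Re}\lambda\ge1/4$. So there is a polynomial $q_j$, of degree at most $d=O(n)$, with $|f-q_j|\le\eps^2$ on $[s_j/2,70\kappa s_j]$. By Chebyshev's bound on the growth of polynomials,
\[
|f(\lambda)-q_j(\lambda)|\le\bigl(C\max(1,\lambda/s_j)\bigr)^d,\qquad\lambda\ge1 .
\]
If $r$ is a large enough multiple of $n$, these bounds give $\|f(\LL)b_j-q_j(\LL)b_j\|\le\eps^2$ for every $j$. By (\ref{hyp}) we also have $\|f(\LL)(I-F_J)b\|\le\eps^2$. Hence $\sum_jq_j(\LL)b_j$ approximates $f(\LL)b$ within $(J+2)\eps^2\le\eps$. It costs $(J+1)R$ preconditioning steps and at most $(J+1)d$ products. \qed

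\section{Conclusions}

For Stieltjes functions satisfying (\ref{hyp}), and with $M\ge n^4$ products allowed, we have shown that the optimal number of preconditioning steps is $\gamma^{-1}\sum_k\ln_+(E_k/\eps)$ up to $O(n^{5/2})$, where the $E_k$ are the best rational errors on $[1,\Lambda/M^2]$. For the resolvent of a fractional power this gives a mesh independent cost of order $\ln^3(1/\eps)$, with its exact leading constant.

The lower bound concerns the worst case under (\ref{prec}). It does not apply to methods that use further structure, such as commutativity or access to coarser meshes. Algorithm \ref{alg} has been analyzed asymptotically and in exact arithmetic. Its scalar setup and its vector operations are not counted, and we have not studied its behavior at moderate tolerances or in floating point arithmetic.

\end{document}
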